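# A Short Proof of the Divergence Theorem for Generative Adversarial Ranking Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem on generative adversarial ranking nets (GARNet), Theorem 4 of Yao et al. (2024). It says that the optimal value of a relativistic listwise objective is a divergence between the user-preferred distribution and the generated distribution. If the distributions agree, exchanging two independent lists shows that no ranker has a positive value. If the optimal value is zero, one derivative at the zero ranker shows that the distributions agree on every measurable set. The proof uses no auxiliary lemma, no densities and no optimal ranker, and it covers all measurable rankers, integrable or not. The exchange argument also shows that the hypothesis of a nonzero derivative at the origin cannot be removed.

**Keywords:** Generative Adversarial Network, Adversarial Ranking, Relativistic $f$-Divergence, Symmetrization, First-order Optimality

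## 1. Introduction

Generative adversarial networks (GANs) (Goodfellow et al., 2014) fit a distribution by setting a generator against a discriminator. The usual justification for an adversarial objective is that its optimal value over discriminators is a divergence, so that the target distribution is its only minimizer. Jolicoeur-Martineau (2020) proved this for relativistic GANs, which apply a concave function $f$ to the score difference between a real sample and a generated one.

Yao et al. (2024) extended the result to preference data. In their setting a ranker scores a list containing one sample from each of $T$ ordered classes, and a weighted average of these scores is compared with the score of a generated sample. Their Theorem 4 states that the optimal value vanishes exactly when the generator produces the correspondingly weighted mixture of the classes.

Their proof is the only one for lists that we know of. Most of its work goes into constructing a ranker with a positive value when the distributions differ. It chooses a set by comparing densities, bounds the listwise objective by a pairwise one, splits a double integral into four parts, and applies a lemma of Jolicoeur-Martineau (2020). We show that none of these steps is needed: if the optimal value is zero, then the zero ranker is a maximizer, and its first-order condition is already the equality of the distributions. Our contributions are the following.

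- We prove the theorem in full (Theorem 2) from two facts of one-variable calculus: a concave function lies below its tangent, and a derivative vanishes at an interior maximum.
- We show that $f'(0)$ must exist and be nonzero for the conclusion to hold (Proposition 5). Jolicoeur-Martineau (2020, Section 3.1) had left open whether this hypothesis is needed.

## 2. Background and Problem Statement

We first describe the earlier ideas that we use, and then fix the setting.

### 2.1 Divergence Proofs for Adversarial Objectives

The three-step layout of our proof, and the use of small multiples of an indicator function as critics, come from Jolicoeur-Martineau (2020) and were also adopted by Yao et al. (2024). Deducing equality of moments from the stationarity of a critic is an established idea for other GAN objectives. See Liu et al. (2017, Section 4), and the related results of Zhang et al. (2018) and Birrell et al. (2022). Symmetrization by an independent copy is classical. Llorens-Terrazas and Meitz (2026, Appendix A.3) use a symmetrization for the pairwise relativistic objective with the log-sigmoid function. Our contribution is to apply these ideas directly to the listwise objective.

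### 2.2 Our Problem: The Listwise Relativistic Objective

Let $P_1,\dots,P_T$ and $P_g$ be probability distributions on a measurable space $\mathcal X$. Given mixing weights $q_i\ge 0$ with $\sum_{i=1}^T q_i=1$, the user-preferred distribution is $P_u=\sum_{i=1}^T q_iP_i$. Draw $s^1\sim P_1,\dots,s^T\sim P_T$ and $x_g\sim P_g$ independently, and write $s=(s^1,\dots,s^T)$.

A *ranker* is a measurable function $R:\mathcal X\to\mathbb R$. For a concave function $f:\mathbb R\to\mathbb R$ with finite supremum $M$, put

$$
\bar R(s)=\sum_{i=1}^T q_iR(s^i),\qquad
V(R)=\mathbb E\big[f\big(\bar R(s)-R(x_g)\big)\big],\qquad
D_f(P_u,P_g)=\sup_R V(R). \tag{1}
$$

This is Eq. (12) of Yao et al. (2024). As there, the notation suppresses the dependence on the individual $P_i$ and $q_i$.

A random variable that is bounded above has an expectation in $[-\infty,\infty)$, and expectation is additive and monotone on such variables. In particular, $V(R)\in[-\infty,M]$ is defined for every ranker.

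## 3. Relativistic $f$-Divergence for Full Preferences

**Definition 1 (Divergence)** *A function $D$ of two probability distributions is a divergence if it takes values in $[0,\infty)$ and vanishes exactly when its two arguments coincide.*

**Theorem 2 (Yao et al., 2024, Theorem 4)** *Let $f:\mathbb R\to\mathbb R$ be concave with finite supremum $M$. Suppose that $f(0)=0$ and that $c=f'(0)$ exists and is nonzero. Then $0\le D_f(P_u,P_g)\le M$, and*

$$
D_f(P_u,P_g)=0\iff P_u=P_g .
$$

**Proof**

**#1 Bounds.** We have $V(0)=0$ and $f\le M$, so $0\le D_f(P_u,P_g)\le M$.

**#2 $P_u=P_g$ implies $D_f(P_u,P_g)=0$.** Fix a ranker $R$, and let $\tilde s$ be an independent copy of the list $s$. The tangent inequality $f(z)\le cz$ gives

$$
H(s,\tilde s):=\sum_{j=1}^T q_j\,f\big(\bar R(s)-R(\tilde s^j)\big)\;\le\;c\,\big(\bar R(s)-\bar R(\tilde s)\big). \tag{2}
$$

Hence $H(s,\tilde s)+H(\tilde s,s)\le 0$. Both terms are at most $M$, and both have expectation $V(R)$ because $P_g=\sum_j q_jP_j$. So $V(R)\le0$.

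**#3 $D_f(P_u,P_g)=0$ implies $P_u=P_g$.** Fix a measurable set $A$. The random variable $Z=\sum_i q_i\mathbf 1_A(s^i)-\mathbf 1_A(x_g)$ takes finitely many values. Thus $V(t\mathbf 1_A)=\mathbb E[f(tZ)]$ is a finite sum, which we may differentiate term by term at $t=0$. It is at most $0$ for all $t\in\mathbb R$ and equals $0$ at $t=0$, so

$$
0=\frac{d}{dt}\,\mathbb E[f(tZ)]\Big|_{t=0}=c\,\mathbb E[Z]=c\,\big(P_u(A)-P_g(A)\big). \tag{3}
$$

Since $c\ne0$ and $A$ is arbitrary, $P_u=P_g$. ∎

**Remark 3** *The original statement also assumes that $q_1>\dots>q_T$, that $M>0$ and $\arg\sup f>0$, and, through its definition of a divergence, that the distributions have a common support. We used none of these assumptions, so Theorem 2 contains the original statement. For $T=1$, the quantity $2D_f$ is the paired relativistic divergence of Jolicoeur-Martineau (2020), so that result is proved as well.*

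**Remark 4** *For a ranker that is integrable under $P_u=P_g$, step #2 reduces to the single line*

$$
V(R)\le c\,\mathbb E\big[\bar R(s)-R(x_g)\big]=0,
$$

*which is essentially the original argument by Jensen's inequality. The supremum in Eq. (1) also includes rankers for which this mean is undefined. The second list handles them, because the linear terms cancel before any expectation is taken.*

## 4. Necessity of the Derivative Condition

This section is not needed for Theorem 2. It shows that the condition on $f'(0)$ is exactly the right one for every nondegenerate target distribution.

**Proposition 5** *Let $f:\mathbb R\to\mathbb R$ be concave and bounded above, with $f(0)=0$. Suppose that $f$ is not differentiable at $0$, or that $f'(0)=0$. If $0<P_u(A)<1$ for some measurable set $A$, then there is a distribution $P_g\ne P_u$, with the same null sets as $P_u$, such that $D_f(P_u,P_g)=0$.*

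The proof repeats step #2 with a weight inserted, and is given in Appendix A.

**Example.** The function $f(z)=\min\{2z,z,1\}$ satisfies all the original hypotheses except those on $f'(0)$. Take $T=1$, $\mathcal X=\{1,2\}$, $P_u=(\tfrac12,\tfrac12)$ and $P_g=(\tfrac23,\tfrac13)$. For any ranker, with $t=R(2)-R(1)$,

$$
V(R)=\tfrac13f(t)+\tfrac16f(-t)\le\tfrac13t+\tfrac16(-2t)=0 .
$$

So $D_f(P_u,P_g)=0$ although $P_u\neq P_g$.

## 5. Discussion on Earlier Proofs

**The proof for lists.** In step #3, Yao et al. (2024, Appendix A) argue by contraposition in four stages.

1. They take the set $\mathcal H$ on which the density of $P_u$ exceeds that of $P_g$, with masses $u=P_u(\mathcal H)>v=P_g(\mathcal H)$.
2. They use Jensen's inequality to bound $V(\Delta\mathbf 1_{\mathcal H})$ from below by a pairwise objective.
3. They integrate over four regions to evaluate that objective as $u(1-v)f(\Delta)+v(1-u)f(-\Delta)$.
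4. They invoke Lemma A.3 of Jolicoeur-Martineau (2020), which has its own proof, to find $\Delta>0$ making this expression positive.

Eq. (3) replaces all four stages, including the lemma. Since $t$ takes both signs, we need not locate a set on which $P_u$ exceeds $P_g$, or determine the sign of $c$. Since the derivative is linear in the scores, the mixture $P_u$ appears without a reduction to pairs. The value of the objective is never computed.

Their steps #1 and #2 are written for a ranker attaining the supremum, and step #2 takes the mean of that ranker. Our proof needs neither its existence nor its integrability.

**Proofs for related objectives.** The argument of Jolicoeur-Martineau (2020) for pairs, the case $T=1$, also passes through a comparison of densities and Lemma A.3. The argument of Llorens-Terrazas and Meitz (2026) concerns pairs and the log-sigmoid function, and works with densities relative to a common reference measure. Liu et al. (2017) give an abstract moment-matching criterion for finite-dimensional families of bounded continuous critics, with differentiability and nondegeneracy conditions to be checked in each application. Step #3 uses the idea behind their criterion but not the criterion itself. For indicator rankers, the differentiation involves only a finite sum.

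**The training loss of GARNet.** Proposition 5 of Yao et al. (2024) approximates their listwise cross-entropy loss, up to an additive constant, by Eq. (1) with

$$
f(z)=\log\frac{\kappa+1}{\kappa+e^{-z}}
$$

for a constant $\kappa>0$, and then applies their Theorem 4. This $f$ is concave, with $f(0)=0$, $f'(0)=1/(\kappa+1)$ and $M=\log(1+1/\kappa)$, so Theorem 2 covers it. The approximation is separate from the theorem, and we make no claim about its accuracy.

## 6. Conclusion

This paper proves the divergence theorem for GARNet with one inequality, Eq. (2), and one derivative, Eq. (3). The proof applies to arbitrary distributions on a measurable space, arbitrary mixing weights and all measurable rankers. Together with Proposition 5, it shows that a concave function that is bounded above and vanishes at the origin yields a divergence for all targets if and only if it has a nonzero derivative there.

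## Appendix A. Proof of Proposition 5

**Proof** Let $\alpha=f'_+(0)\le\beta=f'_-(0)$ be the one-sided derivatives, and put $c=(\alpha+\beta)/2$. By concavity, $f(z)\le\gamma z$ for all $z\in\mathbb R$ and all $\gamma\in[\alpha,\beta]$.

Write $p=P_u(A)$. For $0<\epsilon<1$, define

$$
w=1+\epsilon(\mathbf 1_A-p),\qquad dP_g=w\,dP_u .
$$

Since $0<w<2$ and $\int w\,dP_u=1$, the measure $P_g$ is a probability distribution with the same null sets as $P_u$. It differs from $P_u$ because $P_g(A)=p+\epsilon p(1-p)$.

Choose $\epsilon$ so that $c/w(x)\in[\alpha,\beta]$ for all $x$. If $f'(0)=0$, every $\epsilon$ works. Otherwise $\alpha<c<\beta$, and every sufficiently small $\epsilon$ works because $|w-1|\le\epsilon$. Then $w(x)f(z)\le cz$ for all $x$ and $z$.

For any ranker $R$ and an independent copy $\tilde s$ of $s$, it follows that

$$
H_w(s,\tilde s):=\sum_{j=1}^T q_j\,w(\tilde s^j)\,f\big(\bar R(s)-R(\tilde s^j)\big)\;\le\;c\,\big(\bar R(s)-\bar R(\tilde s)\big).
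$$

Hence $H_w(s,\tilde s)+H_w(\tilde s,s)\le0$. Both terms are bounded above, and both have expectation $V(R)$ because $dP_g=\sum_jq_j\,w\,dP_j$. So $V(R)\le0$ for every $R$. Since $V(0)=0$, we conclude that $D_f(P_u,P_g)=0$. ∎
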